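# SELF-PRECONDITIONING AND AN EXPONENTIAL WIDTH SEPARATION IN ANISOTROPIC FEATURE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under anisotropic inputs, a gradient step moves neurons toward a covariance-weighted direction that can be nearly uncorrelated with the task. The usual remedy puts the inverse covariance into the optimizer. We show that a wide two-layer network with one output can build this inverse itself. With a geometrically increasing learning rate, the self-prediction term of the square-loss gradient runs a Newton–Schulz iteration on the neurons. For every $n$-dimensional Gaussian covariance with condition number at most $\kappa$, layerwise gradient descent at width $2n$ then learns a single-index feature with nonzero first channel to accuracy $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ steps. Readout training converts this into small test risk. At width $o(n)$, networks of any depth need $\Omega(\sqrt\kappa\log(1/\epsilon))$ steps, even with momentum and unlimited batches. For polynomial activations the logarithmic rate is optimal among fixed schedules at any width. For activations such as GELU and fixed $(\kappa,\epsilon)$, batches of order $n^2\log n$ suffice. A blockwise schedule uses $O(\log^2\kappa)$ steps with all resources polynomial in $(n,\kappa)$, and also covers higher-order single-index and nondegenerate multi-index teachers.

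## 1 INTRODUCTION

A neuron can move a long way without learning the right feature. Let $x\sim\mathcal N(0,\Sigma)$, and let the label depend on the unit-variance coordinate $S=u^\top x$. The leading term of the first gradient points along $v=\Sigma u$, whereas prediction requires $u$. How many unpreconditioned steps does a network need to undo the factor $\Sigma$?

Anonymous (2027) analyzes the first step for spiked covariance. There, $A=\|v\|^2$ determines when the overlap with $v$ becomes order one, and $H/A^2$, with $H=v^\top\Sigma v$, is a sufficient batch scale for resolving that overlap. That work observes no reproducible readout gain and leaves prediction and multiple updates open. Its two moments already show the obstacle. The squared correlation between $v^\top x$ and $S$ is $A^2/H$, which can be as small as $4\kappa/(1+\kappa)^2$.

Classical first-order theory suggests that the repair is slow. Each gradient supplies one more power of $\Sigma$, and a polynomial approximation of $\Sigma^{-1}$ needs degree of order $\sqrt\kappa$. We prove that this picture is correct for narrow networks and fails by an exponential margin for wide ones. With $k$ denoting the first-layer width, the number of steps needed for accuracy $\epsilon$ satisfies

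$$
T_{k=o(n)}\gtrsim\sqrt\kappa\,\log\frac1\epsilon,
\qquad
T_{k=2n}\le 2\log_2\kappa+\log_2\log\frac\kappa\epsilon+O(1).
$$

The acceleration comes from the self-prediction term, which the conditions of Anonymous (2027) make negligible. When it dominates, it multiplies every neuron by $I-\eta\Sigma M\Sigma$, where $M$ is the second-moment matrix of the neurons themselves. The degree in $\Sigma$ therefore triples at each step. A learning rate growing like $(9/4)^t$ drives the first layer to a multiple of $F_0\Sigma^{-1}$. Two more steps then write $u$ into the neurons.

Our contributions are:

**Logarithmic-step feature learning.** Layerwise gradient descent with scalar learning rates and one reset learns the task direction in logarithmically many steps. This holds for every covariance and for standard smooth activations, including tanh.

**Finite batches and test risk.** We give batch sizes that preserve this step count, and show that the learned features yield small test risk after a number of readout steps independent of $n$ and $\kappa$.

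**Polynomial resources and multi-index teachers.** Training blocks of neurons in a particular order stabilizes the iteration. This gives a polylogarithmic step count with polynomial batches, even when $\kappa$ is polynomial in $n$.

**Lower bounds.** Narrow networks need $\sqrt\kappa$ steps, as do two-layer scalar-output linear networks of any width. Both width and nonlinearity are therefore needed. For polynomial activations, no fixed schedule improves on the logarithmic order.

### 1.1 Related work

**Few-step feature learning.** Large first-layer steps followed by readout training were analyzed for isotropic inputs by Ba et al. (2022), Damian et al. (2022) and Dandi et al. (2024). Moniri & Hassani (2026) study a second step at linear width. We borrow symmetric initialization, layerwise training, bias resampling and the extraction of a Hermite tensor by one gradient from this literature.

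**Anisotropy and preconditioning.** Mousavi-Hosseini et al. (2023) correct anisotropic dynamics by a covariance-dependent normalization, and Braun et al. (2026) use spectral updates. Braun et al. (2025) prove weak recovery for a single neuron under vanilla SGD when the task direction has order-one variance. Closest to our question, Zhang et al. (2025) show that an SGD step learns poor single-index features under anisotropy and that a K-FAC step repairs them. Their setting has proportional batches, so our theorems do not contradict theirs. We show that, with larger batches, the network can supply the preconditioner.

**Acceleration and matrix iterations.** Arora et al. (2018) interpret overparameterization in linear networks as implicit preconditioning, and Wang & Abernethy (2020) study acceleration by width for a single teacher neuron. Exponential learning rates appear in Li & Arora (2020) for normalized networks. Abbe & Sandon (2020) emulate general algorithms by SGD on purpose-built networks. The Newton–Schulz iteration, and the sensitivity of such iterations to the order of multiplication, are classical (Higham, 2008). Our narrow lower bound adapts the Chebyshev argument of Nemirovski & Yudin (1983). We know of no earlier polylogarithmic bound in $\kappa$ for unpreconditioned feature learning in a two-layer scalar-output network.

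## 2 PROBLEM SETUP AND NORMALIZED ALIGNMENT

### 2.1 Data and teacher

Fix $\kappa\ge2$ and $0<\epsilon\le1/10$. Let

$$
x\sim\mathcal N(0,\Sigma),\quad \kappa^{-1}I_n\preceq\Sigma\preceq I_n,\quad
u^\top\Sigma u=1,\quad S=u^\top x,\quad y=\sigma^*(S). \tag{1}
$$

Put $v=\Sigma u$, so that $\|v\|\le1\le\|u\|\le\sqrt\kappa$. The learner knows $\kappa$ but neither $\Sigma$ nor $u$.

**Teacher regularity (TR).** $\mathbb Ey^4<\infty$. The first channel is $m_*=\mathbb E[Sy]$.

### 2.2 Network and updates

For a first layer $F$ with rows $f_i^\top$, a head $a$ and biases $b$, define

$$
g(x)=\frac1k\sum_{i=1}^k a_i\,\sigma(f_i^\top x+b_i),\qquad
\widehat{\mathcal L}=\tfrac12\widehat{\operatorname{Var}}(y-g(x)). \tag{2}
$$

This is the square loss with a fitted scalar intercept. Every step uses a fresh batch of size $m$, and $m=\infty$ denotes population gradients. A first-layer step is $F\leftarrow F-\eta\nabla_F\widehat{\mathcal L}$. A head step is $a\leftarrow a-\eta\nabla_a\widehat{\mathcal L}$.

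**Network regularity (NR).** The activation $\sigma$ is smooth and not affine, each derivative has polynomial growth, and $\sigma'(0)\ne0$. By rescaling the head we take $\sigma'(0)=1$. Fix $b_0$ with $\mu:=\sigma''(b_0)\neq0$.

We call $b_0$ a *critical bias* if also $\sigma'(b_0)=0$. Tanh, erf, softplus, GELU and SiLU satisfy NR. GELU and SiLU have a critical bias.

### 2.3 Initialization

For a matrix or vector $W$ with $k$ rows, write

$$
|W|=\|W\|_{\rm op}/\sqrt k,\qquad |W|_{\rm F}=\|W\|_{\rm F}/\sqrt k,\qquad M(W)=W^\top W/k .
$$

A matrix is *paired* if its rows come in pairs $\pm w$. For even $k\ge2n$, a *paired frame* is a paired $Z\in\mathbb R^{k\times n}$ with $M(Z)=I$. It is a *Haar frame* if its $k/2$ representative rows form a uniformly random matrix subject to this constraint.

### 2.4 Observables

We normalize the overlap energy of Anonymous (2027) by the preactivation variance, and also record the test risk:

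$$
\mathcal A(F)=\frac{\sum_i(f_i^\top v)^2}{\sum_i f_i^\top\Sigma f_i},\qquad
\mathcal R=\operatorname{Var}(y-g(x)). \tag{3}
$$

Thus $\mathcal A\in[0,1]$ is the fraction of preactivation variance explained by $S$. Set $\mathcal A(0)=0$.

Constants $C,c$ depend only on $(\sigma,b_0,\sigma^*)$. The constants $C_0,\dots,C_3$ are sufficiently large and chosen in that order. Put

$$
\delta=(\epsilon/\kappa)^{C_0},\qquad
T=\lceil\log_2(\kappa^2\log(1/\delta))\rceil,\qquad
K=(\kappa^T/\epsilon)^{C_1}. \tag{4}
$$

## 3 POPULATION SELF-PRECONDITIONING

### 3.1 Exact self-prediction dynamics

The quadratic part of a network with a constant head is proportional to $\frac12x^\top M(W)x$. Wick's formula gives

$$
\operatorname{Cov}\big(\tfrac12x^\top Mx,\;xx^\top\big)=\Sigma M\Sigma . \tag{5}
$$

Its self-prediction gradient is therefore proportional to $W\Sigma M(W)\Sigma$. This matrix can have full rank although the output is a scalar.

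**Proposition 3.1 (Newton–Schulz dynamics).** *Let*

$$
\mathsf N(W)=\tfrac32W-\tfrac12W\Sigma M(W)\Sigma,\qquad
s_0(\lambda)=\lambda,\qquad s_{t+1}=\tfrac12s_t(3-s_t^2).
$$

*If $M(Z)=I$, then $\mathsf N^t(Z)=Zs_t(\Sigma)\Sigma^{-1}$. On $[1/\kappa,1]$ we have $0\le s_t\le1$ and $1-s_t\le e^{-2^t/\kappa^2}$. In particular, $1-s_T\le\delta$.*

### 3.2 Logarithmic-step theorem

Put $\alpha=(kK)^{-C_2}$, $\beta=(kK)^{C_3T}$ and $\alpha_t=(2/3)^t\alpha$.

**Phase I.** Initialize $F=\alpha Z$, $a=\beta\mathbf 1$ and $b=b_0\mathbf 1$. Take $T$ first-layer steps with rates

$$
\eta_t=\frac{k}{3\alpha^2\beta^2\mu^2}\Big(\frac94\Big)^t,\qquad t=0,\dots,T-1. \tag{6}
$$

**Phase II.** Reset $a$ and $b$ to zero. Take one head step with rate $k\alpha_T^{-3}$. Then take one first-layer step with rate $hk\alpha_T^3$, where $h=1$ unless stated otherwise.

**Theorem 3.2 (Feature learning in logarithmically many steps).** *Assume: (i) TR and NR; (ii) $m_*\ne0$; and (iii) $Z$ is any paired frame, with $k\ge2n$. For every $(\Sigma,u)$ in (1), Phases I and II with population gradients give*

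$$
\mathcal A(F_{T+2})\ge1-\epsilon,\qquad T=2\log_2\kappa+\log_2\log(\kappa/\epsilon)+O(1). \tag{7}
$$

Up to scalars and small errors, the proof follows the chain

$$
F\propto Z\Sigma^{-1},\qquad a\propto Fv\propto Zu,\qquad
\nabla_F\mathcal L\propto a\,(\Sigma F^\top a)^\top\propto(Zu)\,u^\top . \tag{8}
$$

The labels matter only in the middle step. The same schedule serves every covariance, and the width does not grow with $\kappa$. Appendices A and B give the proof.

## 4 FINITE-SAMPLE SELF-PRECONDITIONING

### 4.1 Population recovery and test risk

**Theorem 4.1 (Finite batches).** *Under the assumptions of Theorem 3.2, conclusion (7) holds with probability at least $1-\epsilon$ if either*

1. *$b_0$ is a critical bias and $m\ge Kn^2\log(2n)$; or*
2. *$m\ge(kK)^{2C_3T}$.*

*When $k\ge Kn$, the same holds for paired standard Gaussian $Z$.*

For fixed $\epsilon$ we have $K=\exp O(\log^2\kappa)$. In the first case, batches of size $n^{2+o(1)}$ therefore suffice whenever $\log\kappa=o(\sqrt{\log n})$.

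To train a predictor, we fix the feature scale by taking $h=1/(\alpha_T^2|a|)$ in Phase II, and add a final phase.

**Phase III.** Reset the head to zero, draw $b_i\sim\mathcal N(0,1)$ independently, and take $T_*$ head steps at a constant rate.

**Corollary 4.2 (Test risk).** *Assume the conditions of Theorem 4.1, with $\sigma$ Lipschitz and $Z$ Haar or Gaussian. For every $\epsilon_*>0$ there are $\epsilon$, $k_*$ and $T_*$, independent of $(n,\kappa,\Sigma,u)$, such that for $k\ge k_*$ the three phases give $\mathcal R\le\epsilon_*$ with probability at least $1-\epsilon_*$.*

### 4.2 Polynomial resources and multi-index teachers

The factor $K$ arises because a step of Phase I can amplify errors that do not commute with $\Sigma$ by a power of $\kappa$. Applying the same matrix factors in the opposite order reduces this to a constant per level. Blockwise training can realize that order.

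A *block schedule* divides the neurons of (2) into blocks, each initialized at a multiple of an independent Haar frame. At each step it installs a predetermined head and bias vector, constant on each block. It then updates one block by $F\leftarrow\omega F-\eta\nabla_F\widehat{\mathcal L}$, with predetermined scalars $\omega,\eta\ge0$. It ends with Phase III on one block, with all other heads zero.

We now allow $y=\sigma^*(U^\top x)$ with $U^\top\Sigma U=I_r$. Let $\mathsf T_p=\mathbb E[y\,\mathrm{He}_p(U^\top x)]$ be the Hermite tensor of order $p$.

**Teacher nondegeneracy (M).** The vectors $\mathsf T_p[q^{\otimes(p-1)}]$, $q\in\mathbb R^r$, span $\mathbb R^r$, either for $p=2$ or for the least $p\ge1$ with $\mathsf T_p\neq0$.

Every nonconstant single-index teacher satisfies M. So does every teacher with a nonsingular expected Hessian, the condition used by Damian et al. (2022).

**Theorem 4.3 (Polylogarithmic steps with polynomial resources).** *Assume: (i) TR and M; and (ii) NR, with $\sigma$ Lipschitz and $b_0$ critical. For every $\epsilon_*>0$ there is $C_*=C_*(\epsilon_*,\sigma,b_0,\sigma^*)$ with the following property. For all $n$ and $\kappa$, there is a block schedule with*

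$$
\text{width}\le C_*n\log\kappa,\qquad \text{number of steps}\le C_*\log^2\kappa,
$$

*such that, for every $(\Sigma,U)$ and every $m\ge(n\kappa)^{C_*}$, we have $\mathcal R\le\epsilon_*$ with probability at least $1-\epsilon_*$.*

In particular, any spectrum with $\kappa\le n^{O(1)}$ needs only $O(\log^2n)$ steps. After scaling, this includes power laws and polynomially growing spikes. The proof is in Appendix D.

## 5 LOWER BOUNDS

### 5.1 Narrow and linear networks

A *span method of width $k$* maintains $F_t\in\mathbb R^{k\times n}$, where the law of $F_0$ is invariant under right rotations. At step $t$ it draws a fresh batch $(X,\mathbf y)$ and forms $G_t=\Phi_t^\top X$. Here $\Phi_t\in\mathbb R^{m\times k}$ is any measurable function of the past and of $(XF_t^\top,\mathbf y)$. The population version is $G_t=\mathbb E[\phi_t(F_tx,y)x^\top]$. The rows of $F_{t+1}$ may be any vectors in the span of the rows of $F_0,G_0,\dots,G_t$.

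This class contains gradient training of every architecture that reads $x$ only through a dense layer of width $k$. It allows any loss, learning rates, momentum, weight decay and treatment of the upper layers. It contains all the schedules above. It does not contain Adam or explicit input preconditioning.

Define

$$
\rho^2(F)=\operatorname{Var}\mathbb E[S\mid Fx],\qquad
\Lambda_t=\cosh\big(2t\operatorname{artanh}\kappa^{-1/2}\big)\le e^{3t/\sqrt\kappa}.
$$

**Theorem 5.1 (Square-root barrier at sublinear width).** *Let $t\ge1$ and $n_0=\lfloor n/(t+1)\rfloor>k(t+1)+2$. There is a pair $(\Sigma,u)$ in (1) such that every span method of width $k$, for every teacher and batch size, satisfies*

$$
\mathbb E[1-\rho^2(F_t)]\ge\Big(1-\frac{k(t+1)}{n_0-2}\Big)\Lambda_t^{-2}. \tag{9}
$$

*Moreover, $\mathcal A(F)\le\rho^2(F)$, and every function of $Fx$ predicts $y$ with mean squared error at least $(1-\rho^2(F))\operatorname{Var}y$.*

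The first factor in (9) is at least $2/3$ when $n\ge4k(t+1)^2$. Expected relative error $\epsilon$ therefore requires

$$
t\ge c\min\big\{\sqrt\kappa\log(1/\epsilon),\ \sqrt{n/k}\big\}. \tag{10}
$$

If $t^2\ll\min\{\kappa,n/k\}$, then $\mathbb E\rho^2\to0$, so even weak recovery fails. A polylogarithmic step count thus requires $k\ge n/\operatorname{polylog}\kappa$. The widths in Theorems 3.2 and 4.3 are optimal up to such factors.

**Corollary 5.2 (Nonlinearity is needed).** *Let $\sigma(z)=z$, let $F_0$ be a multiple of a Haar frame of any width, and let $a_0$ be deterministic. Train with arbitrary layerwise learning rates and scalar rescalings. Then the end-to-end vector $F_t^\top a_t$ obeys (9) with $k=1$.*

### 5.2 Arbitrary width

A *fixed schedule* starts from a fixed initialization. It uses population gradient steps, rescalings and resets on any subsets of the parameters, all chosen without reference to $(\Sigma,u)$.

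**Theorem 5.3 (Logarithmic barrier).** *Let $\sigma$ be a polynomial of degree $D$, and fix a teacher satisfying TR. If a fixed schedule with $t$ gradient steps, at any width, achieves $\mathcal A\ge1-\epsilon$ for all $(\Sigma,u)$ in (1), then*

$$
(3D+1)^t\ge c\min\{n,\ \sqrt\kappa\log(1/\epsilon)\}.
$$

For example, take $\sigma(z)=z+z^2$, $m_*\neq0$, even $k\ge2n$ and $n\ge\sqrt\kappa\log(1/\epsilon)$. By Theorems 3.2 and 5.3, the optimal fixed-schedule step count is $\Theta(\log\kappa+\log\log(1/\epsilon))$. Appendix E proves the results of this section.

## 6 DISCUSSION AND LIMITATIONS

The separation concerns the number of sequential updates. We claim no saving in total samples or arithmetic, and an optimizer that may estimate and invert $\Sigma$ is cheaper. The schedules are designed for the proof. They use small first-layer weights, a large head and resets, and we do not show that conventional training finds this mechanism.

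Theorem 4.1 needs resources quasi-polynomial in $\kappa$. Theorem 4.3 removes that cost through a more elaborate schedule. Both use at least order $n^2$ samples per step, and whether proportional batches allow a polylogarithmic step count remains open. The upper bounds assume Gaussian inputs and smooth activations, so they exclude ReLU networks. Optimality at arbitrary width is proved only for polynomial activations.

## 7 CONCLUSION

The covariance bias of the first gradient takes order $\sqrt\kappa$ steps to remove at sublinear width and order $\log\kappa$ steps at linear width. Once the neurons span the input space, their interaction through a single nonlinear output can invert the covariance.

## A SELF-PREDICTION IDENTITIES AND BOUNDS

**Proof of Proposition 3.1.** If $W=Zs(\Sigma)\Sigma^{-1}$, then $\Sigma M(W)\Sigma=s(\Sigma)^2$, which gives the recursion. The map $s\mapsto s(3-s^2)/2$ preserves $[0,1]$, and

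$$
1-s_{t+1}^2=(1-s_t^2)^2(1-s_t^2/4)\le(1-s_t^2)^2 .
$$

Hence $1-s_t\le1-s_t^2\le(1-\kappa^{-2})^{2^t}\le e^{-2^t/\kappa^2}$. □

For a scalar function $\phi$ and a vector- or matrix-valued function $\psi$, measured in Frobenius norm,

$$
\mathbb E\|\widehat{\operatorname{Cov}}(\phi,\psi)\|_{\rm F}\le\|\phi\|_{L^2}\|\psi\|_{L^2},\qquad
\mathbb E\|(\widehat{\operatorname{Cov}}-\operatorname{Cov})(\phi,\psi)\|_{\rm F}\le\frac{8\|\phi\|_{L^4}\|\psi\|_{L^4}}{\sqrt m}. \tag{11}
$$

The first bound is Cauchy–Schwarz. For the second, center both functions and bound the fluctuation of $\widehat{\mathbb E}\phi\psi$ and the product $\widehat{\mathbb E}\phi\,\widehat{\mathbb E}\psi$ by second moments.

Suppose $|W|\le R$ with $R\ge2$, so that each row has norm at most $R\sqrt k$. We write $O_R(\alpha)$ for a function of $x$ whose norm is at most $C\alpha(1+kR\|x\|)^C$. Its $L^4$ norm is at most $\alpha(kR)^C$. By NR, all Taylor remainders below have this form.

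At $F=\alpha W$, $a=\beta\mathbf 1$ and $b=b_0\mathbf 1$, put

$$
\varrho_W=\frac1{k\alpha^2\mu}\sum_i\big[\sigma(b_0+\alpha w_i^\top x)-\sigma(b_0)\big],\qquad
\phi_W=\frac{\sigma'(b_0\mathbf 1+\alpha Wx)}{\alpha\mu}.
$$

Differentiating (2) gives exactly

$$
\nabla_F\widehat{\mathcal L}=\frac{\alpha^3\beta^2\mu^2}{k}\,\widehat G_\alpha(W),\qquad
\widehat G_\alpha(W)=\widehat{\operatorname{Cov}}\Big(\varrho_W-\frac y{\alpha^2\beta\mu},\ \phi_Wx^\top\Big). \tag{12}
$$

Let $G_\alpha(W)=\operatorname{Cov}(\varrho_W,\phi_Wx^\top)$ be the label-free population version.

**Lemma A.1 (Self-prediction gradient).** *Let $0<\alpha\le1$, $\beta>0$, $|W|,|W'|\le R$ and $M=M(W)$.*

*(a) If $W$ is paired, then $G_\alpha(W)$ is paired and $|G_\alpha(W)-W\Sigma M\Sigma|\le\alpha(kR)^C$.*

*(b) $\mathbb E|\widehat G_\alpha(W)-G_\alpha(W')|\le(kR)^C\alpha^{-3}\big(|W-W'|+\beta^{-1}+m^{-1/2}\big)$.*

*(c) If $b_0$ is critical and $m\ge n^2$, then*

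$$
\mathbb E|\widehat G_\alpha(W)-W\Sigma M\Sigma|\le(kR)^C\Big(\alpha+\frac1{\alpha^2\beta}\Big)+CR^3n\sqrt{\frac{\log(2n)}m}.
$$

*Proof.* With $\bar w=k^{-1}\sum_iw_i$, Taylor's theorem gives

$$
\varrho_W=\frac{\sigma'(b_0)}{\alpha\mu}\bar w^\top x+\tfrac12x^\top Mx+O_R(\alpha),\qquad
\phi_W=\frac{\sigma'(b_0)}{\alpha\mu}\mathbf 1+Wx+O_R(\alpha). \tag{13}
$$

(a) For paired $W$, we have $\bar w=0$ and $\varrho_W$ is even in $x$. The substitution $x\mapsto-x$ shows that $G_\alpha(W)$ is paired. It also gives $\operatorname{Cov}(\varrho_W,x)=0$, so the constant term of $\phi_W$ contributes nothing. Now apply (5).

(b) Both $\varrho_W$ and $\phi_W$ are $O_R(1/\alpha)$. By the mean value theorem, they change by $O_R(|W-W'|/\alpha)$ when $W$ is replaced by $W'$. Apply (11) to the label term and to the sampling error.

(c) The leading terms in (13) vanish. By (11), up to the first error in the claim, $\widehat G_\alpha(W)$ equals $W\widehat{\operatorname{Cov}}(\chi,xx^\top)$, where $\chi=\frac12(x^\top Mx-\operatorname{tr}M\Sigma)$. Gaussian moment bounds give $\|\chi\|_{L^8}\le CR^2\sqrt n$.

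For fixed symmetric $n\times n$ matrices $A_\ell$ and independent signs $\varepsilon_\ell$,

$$
\mathbb E\Big\|\sum_\ell\varepsilon_\ell A_\ell\Big\|\le\Big(2\log(2n)\Big\|\sum_\ell A_\ell^2\Big\|\Big)^{1/2}
$$

(Tropp, 2015, Theorem 4.1.1). With $Q=\chi^2\|x\|^2xx^\top$, symmetrization therefore gives

$$
\mathbb E\|\widehat{\mathbb E}\chi xx^\top-\Sigma M\Sigma\|\le C\sqrt{\log(2n)/m}\;\big(\mathbb E\|\widehat{\mathbb E}Q\|\big)^{1/2}.
$$

By Hölder's inequality, $\|\mathbb EQ\|\le CR^4n^2$ and $\mathbb E\|\widehat{\mathbb E}Q-\mathbb EQ\|_{\rm F}\le CR^4n^3/\sqrt m\le CR^4n^2$. The centering term $\widehat{\mathbb E}\chi\,\widehat{\mathbb E}xx^\top$ has expected norm at most $CR^2\sqrt{n/m}\,(1+n/\sqrt m)$. Multiplying by $|W|\le R$ finishes the proof. □

## B PROOF OF THEOREMS 3.2 AND 4.1

Each use of Markov's inequality below is conditional on the past, which is independent of the current batch. When $m=\infty$, the gradient estimates are deterministic.

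**Stability.** Write $F_t=\alpha_tW_t$. The rate (6) equals $k/(3\alpha_t^2\beta^2\mu^2)$, so (12) gives

$$
W_{t+1}=\tfrac32W_t-\tfrac12\widehat G_{\alpha_t}(W_t). \tag{14}
$$

Let $W_t^*=\mathsf N^t(Z)$, so that $|W_t^*|\le\kappa$. On $\{|W|\le2\kappa\}$, the map $\mathsf N$ has Lipschitz constant at most $\frac32+6\kappa^2\le7\kappa^2$. Put $\delta_0=\delta(8\kappa^2)^{-T}$. If a sequence starts within $\delta_0$ of $Z$ and each update differs from $\mathsf N$ by at most $\delta_0$, induction shows that its distance from $W_t^*$ is at most

$$
(8\kappa^2)^t\delta_0\le\delta,\qquad t\le T. \tag{15}
$$

In particular it stays in the ball, and Lemma A.1 applies with $R=2\kappa$.

For Gaussian initialization, the singular values of a standard Gaussian $k/2\times n$ matrix lie within $\sqrt n+s$ of $\sqrt{k/2}$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001). For $k\ge Kn$, with probability at least $1-\delta$, the initialization is therefore within $\delta_0$ of the Haar frame $ZM(Z)^{-1/2}$. In this case we use that frame as $Z$ below.

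**Phase I with a critical bias.** Suppose $m\ge Kn^2\log(2n)$. By the choices of $K$, $\alpha$ and $\beta$, the bound in Lemma A.1(c) is at most $\delta\delta_0/T$ at every step. Markov's inequality and (15) give $|W_T-W_T^*|\le\delta$ with probability at least $1-\delta$.

**Phase I with a general bias.** Suppose $m\ge\beta^2$, possibly $m=\infty$. Let $\overline W_t$ start at $W_0$ and follow (14) with $G$ in place of $\widehat G$. By Lemma A.1(a) it stays paired, and (15) gives $|\overline W_t-W_t^*|\le\delta$. By Lemma A.1(b), with conditional probability at least $1-\delta/T$,

$$
|W_{t+1}-\overline W_{t+1}|\le L\big(|W_t-\overline W_t|+2/\beta\big),\qquad L=(k\kappa)^C\alpha_T^{-3}T/\delta .
$$

The number $L$ does not depend on $\beta$ and is at most a fixed power of $kK$. For large $C_3$, induction gives $|W_t-\overline W_t|\le2(2L)^t/\beta\le\delta$.

In both cases, Proposition 3.1 now gives, for $W=W_T$,

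$$
|W-Z\Sigma^{-1}|\le2\delta+\kappa\delta\le2\kappa\delta. \tag{16}
$$

**Head step.** After the reset, $g=0$. The new head is $a=\alpha_T^{-2}\tilde a$, where

$$
\tilde a=\alpha_T^{-1}\widehat{\operatorname{Cov}}(y,\sigma(\alpha_TWx))=\widehat{\operatorname{Cov}}\big(y,\ Wx+O_R(\alpha_T)\big).
$$

We have $\operatorname{Cov}(y,x)=m_*v$, and (11) bounds its expected sampling error by $C\sqrt{n/m}$. Since $m\ge Kn$, (16) shows that with probability at least $1-\delta$,

$$
|\tilde a-m_*Zu|\le C\kappa\delta,\qquad
\|W^\top\tilde a/k-m_*\Sigma^{-1}u\|\le C\kappa^2\delta. \tag{17}
$$

**Final first-layer step.** The update of row $i$ is

$$
-h\,\tilde a_i\,\widehat{\operatorname{Cov}}\big(\alpha_T(g-y),\ \sigma'(\alpha_Tw_i^\top x)\,x\big).
$$

Here $\alpha_Tg=\text{const}+\tilde a^\top Wx/k+O_R(\alpha_T)$ and $\sigma'(\alpha_Tw_i^\top x)=1+O_R(\alpha_T)$. Put $\theta=\widehat{\operatorname{Cov}}(\tilde a^\top Wx/k,\,x)$. By (11),

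$$
\mathbb E|F_{T+2}+h\tilde a\theta^\top|_{\rm F}\le(1+h)\,\alpha_T(k\kappa)^C,
$$

where the old weights $\alpha_TW$ are included in the error. The population value of $\theta$ is $\Sigma W^\top\tilde a/k$, and its expected sampling error is at most $C\kappa^2\sqrt{n/m}$. By (17), with probability at least $1-\delta$, we have $\|\theta-m_*u\|\le C\kappa^2\delta$ and

$$
|F_{T+2}+hm_*^2Zuu^\top|_{\rm F}\le C(1+h)\kappa^3\delta. \tag{18}
$$

Finally,

$$
1-\mathcal A(F)=\min_{z\in\mathbb R^k}\frac{|(F-zu^\top)\Sigma^{1/2}|_{\rm F}^2}{|F\Sigma^{1/2}|_{\rm F}^2},\qquad
|Zuu^\top\Sigma^{1/2}|_{\rm F}=\|u\|\ge1.
$$

With $h=1$ and $C_0$ large, (18) proves (7). The total failure probability is at most $4\delta\le\epsilon$. □

## C READOUT TRAINING

We use one property of Haar frames. For fixed $J\in\mathbb R^{n\times r}$ of rank $r$, the rows of $ZJ$ are distributed as

$$
\pm Q\gamma_i\quad(i\le k/2),\qquad Q=(J^\top J)^{1/2}\Big(\frac2k\sum_i\gamma_i\gamma_i^\top\Big)^{-1/2}, \tag{19}
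$$

with independent $\gamma_i\sim\mathcal N(0,I_r)$. This follows from the polar decomposition of a Gaussian matrix. The second factor tends to $I_r$ in probability as $k\to\infty$, and its law does not involve $n$ or $J$.

**Lemma C.1 (Readout).** *Let $\sigma$ be Lipschitz and satisfy NR, and let $y=\sigma^*(U^\top x)$ satisfy TR. Given $\epsilon_*>0$ and $L\ge1$, there are $\epsilon,k_*,T_*,m_0$, independent of $(n,\kappa,\Sigma,U)$, with the following property. Let $J$ be independent of the Haar frame $Z$, with singular values in $[1/L,L]$. If $k\ge k_*$ and $m\ge m_0$, then outside an event of probability $\epsilon_*/2$, the bound $|F-ZJU^\top|_{\rm F}\le\epsilon$ implies that Phase III gives $\mathcal R\le\epsilon_*$.*

*Proof.* Since $\sigma$ is Lipschitz and not affine, some difference $\sigma(\cdot+s)-\sigma$ is bounded and nonconstant. Networks with a bounded nonconstant activation are dense in $L^2$ of every finite measure (Hornik, 1991, Theorem 1). Hence a finite sum $\sum_jd_j\sigma(c_j^\top z+e_j)$ approximates $\sigma^*$ in Gaussian $L^2$ to any prescribed accuracy.

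Fix a small radius $\tau$. Let $I_j$ contain the neurons whose row of $ZJ$ is within $\tau$ of $c_j$ and whose bias is within $\tau$ of $e_j$. For large $k$, with high probability, the singular values of $Q$ in (19) lie in $[1/(2L),2L]$. The region of $(\gamma_i,b_i)$ that defines $I_j$ then contains one of a fixed finite family of small cubes. By the law of large numbers for these cubes, every $\#I_j/k$ exceeds a positive constant with high probability.

Set $a^*=\sum_jd_j(k/\#I_j)\mathbf 1_{I_j}$. Then $|a^*|$ is bounded by a constant. The network with head $a^*$ differs from the finite sum in $L^2$ by at most

$$
\operatorname{Lip}(\sigma)\Big(2\tau\sum_j|d_j|+|a^*|\epsilon\Big).
$$

Choose the finite sum, then $\tau$, then $\epsilon$, so that $\mathcal R(a^*)\le\epsilon_*/4$.

In the norm $|\cdot|$, the population loss is a convex quadratic in $a$. Its smoothness constant is at most $\operatorname{Lip}(\sigma)^2|F\Sigma^{1/2}|_{\rm F}^2$, which is bounded by a constant $L'$. Population gradient descent from zero with rate $k/L'$ is therefore nonexpansive and satisfies the standard bound

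$$
\mathcal R(a_t)\le\mathcal R(a^*)+L'|a^*|^2/t .
$$

Choose $T_*$ so that the right side is at most $\epsilon_*/2$.

Since $|\sigma(Fx+b)-\sigma(b)|\le\operatorname{Lip}(\sigma)|Fx|$, (11) bounds the expected sampling error of one step by a constant times $(1+|a|)/\sqrt m$. After $T_*$ steps, the empirical and population heads differ by $O(m^{-1/2})$ in expectation. As $\sqrt{\mathcal R}$ is $\sqrt{L'}$-Lipschitz in $a$, a large $m_0$ completes the proof. □

**Proof of Corollary 4.2.** Now $h=1/|\tilde a|$, and (17) gives $|\tilde a|=|m_*|\,\|u\|+O(\kappa\delta)$. By (18), $|F_{T+2}-ZJu^\top|_{\rm F}\le C\kappa^3\delta\le\epsilon$ with $J=-|m_*|u/\|u\|$. Apply Lemma C.1, decreasing $\epsilon$ so that $\epsilon\le\epsilon_*/2$ and $K\ge m_0$. □

## D PROOF OF THE POLYNOMIAL-RESOURCE THEOREM

Use $T$ generator blocks, one probe block and one output block. Each has an even number $k\asymp\max\{2n,k_*\}$ of neurons. We absorb the total-width normalization into the heads and write the weights of each block as $\alpha W$. In this appendix $\alpha$ is chosen anew. Put $V=\Sigma U$, and let $p$ be the order in M.

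### D.1 Two gradient operations

**Lemma D.1.** *Suppose that all blocks satisfy $|W|\le R$, and let $0\le\omega\le2$ and $|h|\le1$. One block step can perform either of the following operations:*

- *a **pass** of a block $W'$ through another block $W$: $\;W'\leftarrow W'\big(\omega I+h\,\Sigma M(W)\Sigma\big)$;*
- *a **label step**: $\;w_i\leftarrow V\,\mathsf T_p[(V^\top w_i)^{\otimes(p-1)}]$ for every row of a block.*

*In each case the expected error in $|\cdot|_{\rm F}$ is at most $(kR)^C(\alpha+\alpha^{-p}m^{-1/2})$.*

*Proof.* For a pass, give both blocks the bias $b_0$. Give $W$ the head $\pm\alpha^{-4}$, give $W'$ the head $1$, and give all other blocks the head $0$. Since $b_0$ is critical,

$$
\frac{\alpha^2g}\mu=\text{const}\pm\tfrac12x^\top M(W)x+O_R(\alpha),\qquad
\frac{\sigma'(b_0\mathbf 1+\alpha W'x)}{\alpha\mu}=W'x+O_R(\alpha).
$$

By (5) and (11), $k\alpha\mu^{-2}\nabla_{F'}\widehat{\mathcal L}$ equals $\pm W'\Sigma M(W)\Sigma$ up to the stated error. Choose the sign and the learning rate to match $h$.

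For a label step, choose $b_1$ with $\sigma^{(p)}(b_1)\ne0$, taking $b_1=b_0$ if $p=2$. Such a point exists because $\sigma$ is not a polynomial. Give the block the bias $b_1$ and the head $\pm\alpha^p$, with all other heads zero. Then $g=\text{const}+O_R(\alpha^p)$.

The power $(w^\top x)^j$ is its Wick power plus lower Wick powers of the same parity. The covariance of $y$ with the $j$th Wick power is $\mathsf T_j[(V^\top w)^{\otimes j}]$. Differentiating in $w$ and using M gives

$$
\operatorname{Cov}\big(y,\sigma'(b_1+\alpha w^\top x)x\big)
=\frac{\alpha^{p-1}\sigma^{(p)}(b_1)}{(p-1)!}\,V\,\mathsf T_p[(V^\top w)^{\otimes(p-1)}]+O\big(\alpha^p(kR)^C\big).
$$

The lower Taylor terms vanish either because the lower tensors vanish or, when $p=2$, because $\sigma'(b_0)=0$. Take $\omega=0$, choose the sign and rate to cancel the scalar prefactor, and apply (11). □

We take $R=(k2^T)^C$ and then $\delta_1=\delta(k2^T)^{-C'}$, with $C$ and then $C'$ large. By (4), $2^T\le C\kappa^2\log(\kappa/\epsilon)$. We can therefore choose $1/\alpha$, and then the lower bound on $m$, polynomial in $k\kappa/\epsilon$ so that the following holds. With probability at least $1-\delta$, each of the $O(T^2)$ operations below has error at most $\delta_1$, as long as the blocks stay within radius $R$. We work on this event. The estimates below verify the radius condition inductively.

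### D.2 Stable construction of the generators

Let $W_j$ be the final weights of generator $j$, for $0\le j<T$. Put

$$
B_j=\Sigma M(W_j)\Sigma,\qquad P_j=\tfrac32I-\tfrac12B_j .
$$

Generator $j$ starts from its frame $Z_j$ and passes through generators $j-1,j-2,\dots,0$, **in this order**, with factors $P_{j-1},\dots,P_0$.

**Lemma D.2 (Reverse-order stability).** *For all $j<T$, $\|B_j-s_j(\Sigma)^2\|\le5\cdot8^j\delta_1$.*

*Proof.* Put $\Pi_j=P_{j-1}\cdots P_0$ and $Y_j=\Pi_j\Sigma$, so that $Y_0=\Sigma$ and $Y_{j+1}=P_jY_j$. We prove by induction that

$$
\|Y_j-s_j(\Sigma)\|\le(8^j-3^j)\delta_1,\qquad \|P_i\|\le3\quad(i<j).
$$

This holds at $j=0$. Assume it at $j$. Then $\|Y_j\|\le2$, and $W_j=Z_j\Pi_j+E_j$ with $|E_j|\le3^j\delta_1\le1$. Since $B_j=M(Z_jY_j+E_j\Sigma)$,

$$
\|B_j-Y_j^\top Y_j\|\le5\cdot3^j\delta_1,\qquad 0\preceq B_j\preceq9I. \tag{20}
$$

Hence $\|P_j\|\le3$, and $Y_{j+1}$ is within $5\cdot3^j\delta_1$ of $\frac32Y_j-\frac12Y_j^\top Y_jY_j$.

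This last map does not involve $\Sigma$. It is $8$-Lipschitz on $\{\|Y\|\le2\}$ and sends $s_j(\Sigma)$ to $s_{j+1}(\Sigma)$. The induction closes because $8(8^j-3^j)+5\cdot3^j=8^{j+1}-3^{j+1}$. Finally, combine (20) with $\|Y_j^\top Y_j-s_j(\Sigma)^2\|\le3\|Y_j-s_j(\Sigma)\|$. □

### D.3 Inversion and whitening

To *invert* a block, pass it through all generators with factors $P_j$. If $B_j$ is replaced by $s_j(\Sigma)^2$, the product of these factors is $s_T(\Sigma)\Sigma^{-1}$.

To *whiten* a block, use the factors $\omega_0I-(\omega_0-1)B_j$, where $\omega_0=\sqrt{3/2}$. The corresponding ideal product is $\Psi=\psi(\Sigma)$, with $\psi=\prod_{j<T}\big(\omega_0-(\omega_0-1)s_j^2\big)$. Now

$$
\big(\omega_0-(\omega_0-1)s^2\big)^2=\tfrac12(3-s^2)-(\omega_0-1)^2s^2(1-s^2),
$$

$$
\sum_js_j^2(1-s_j^2)\le2\sum_j(s_{j+1}-s_j)\le2 .
$$

Each factor $\frac12(3-s_j^2)$ is at least one, and their product is $s_T/\lambda$. It follows that $\big(1-2(\omega_0-1)^2\big)s_T\le\lambda\psi^2\le1$. In particular,

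$$
\tfrac12I_r\preceq(\Psi V)^\top(\Psi V)\preceq I_r. \tag{21}
$$

### D.4 Learning the index space

Let $Z$ and $Z'$ be the frames of the probe and output blocks. Perform the following operations.

1. Whiten both blocks.
2. Apply a label step to the probe, then invert the probe.
3. Pass the output block through the probe with $(\omega,h)=(0,1)$.
4. Invert the output block and rescale it by $1/\alpha$.

Consider first the ideal run, with no errors and with $B_j=s_j(\Sigma)^2$. Let $q_i$ be the rows of $Z\Psi V$, and put

$$
c_i=\mathsf T_p[q_i^{\otimes(p-1)}],\qquad \Gamma=\frac1k\sum_ic_ic_i^\top,\qquad \widetilde U=s_T(\Sigma)U.
$$

After operation 2, the probe has rows $\widetilde Uc_i$ and second moment $\widetilde U\Gamma\widetilde U^\top$. The output block therefore ends at

$$
Z'\,\Psi\Sigma\widetilde U\,\Gamma\,\widetilde U^\top s_T(\Sigma). \tag{22}
$$

By (19) and (21), $q_i=\pm Q\gamma_i$, where $Q$ has singular values in $[1/2,2]$ with high probability. The entries of $\Gamma$ are bounded linear combinations of finitely many empirical Gaussian moments. So, uniformly over such $Q$, the matrix $\Gamma$ approaches the second moment of $\mathsf T_p[(Q\gamma)^{\otimes(p-1)}]$ as $k$ grows. That moment is continuous in $Q$ and positive definite by M. By compactness, $cI\preceq\Gamma\preceq CI$ with probability at least $1-\epsilon_*/4$ once $k\ge k_*$.

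On this event, $J=\Psi V\Gamma$ has singular values between two positive constants. It is independent of $Z'$. Since $\|s_T(\Sigma)-I\|\le\delta$ and both matrices have rank at most $r$, the matrix (22) is within $C\kappa^2\delta$ of $Z'JU^\top$ in $|\cdot|_{\rm F}$.

It remains to compare the actual and ideal runs. In the ideal run, all normalized blocks have radius at most $R/2$. By Lemma D.2, each of the $4T$ passes through a generator multiplies the existing discrepancy by at most $3$ and adds at most $(1+5\cdot8^TR)\delta_1$. The label step and the pass through the probe are polynomial maps with Lipschitz constants at most $(kR)^C$ within radius $R$. The discrepancy is thus always at most $(k2^T)^C\delta_1\le\delta$, also in $|\cdot|_{\rm F}$, by the choice of $C'$.

The output block therefore satisfies $|F-Z'JU^\top|_{\rm F}\le\epsilon$. Take $\epsilon\le\epsilon_*/4$ small enough for Lemma C.1, and apply that lemma. The width is $(T+2)k$, and the number of steps is $T(T-1)/2+4T+3+T_*$. This proves Theorem 4.3. □

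## E PROOFS OF THE LOWER BOUNDS

### E.1 A hard target spectrum

Fix a degree $t\ge1$. Let $\lambda_0,\dots,\lambda_t$ be the extremal points of the degree-$t$ Chebyshev polynomial on $[1/\kappa,1]$, and let $\ell_l$ be their Lagrange polynomials. The signs of $\ell_l(0)$ alternate. Interpolating the Chebyshev polynomial at zero therefore gives $\sum_l|\ell_l(0)|=\Lambda_t$.

Put $\pi_l=|\ell_l(0)|/\Lambda_t$. Every polynomial $\varphi$ of degree at most $t$ with $\varphi(0)=1$ satisfies

$$
1\le\Lambda_t\sum_l\pi_l|\varphi(\lambda_l)|. \tag{23}
$$

Let $\Sigma$ have eigenvalues $\lambda_l$, each with multiplicity at least $\lfloor n/(t+1)\rfloor$. Choose $u=\sum_lu_l$, with $u_l$ in the $l$th eigenspace and $\lambda_l\|u_l\|^2=\pi_l$. Write $\|w\|_\Sigma^2=w^\top\Sigma w$ and $\mathcal K_j=\operatorname{span}\{\Sigma u,\dots,\Sigma^ju\}$. By (23) and Cauchy–Schwarz,

$$
\min_{w\in\mathcal K_t}\|u-w\|_\Sigma\ge1/\Lambda_t. \tag{24}
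$$

### E.2 Proof of Theorem 5.1

**One step.** Condition on the past at step $j$. Let $E$ be the span of $u$ and the rows of $F_j$. The conditional mean of $x$ given $(w^\top x)_{w\in E}$ is $\mathsf Px$, for a linear map $\mathsf P$ with range $\Sigma E$.

Generate each sample as $x=\mathsf Px'+(I-\mathsf P)x''$, with $x',x''$ independent $\mathcal N(0,\Sigma)$. Then $\Phi_j$ depends only on the past and on $X'$, and the rows of $G_j$ lie in $\Sigma E+\operatorname{row}(\Phi_j^\top X'')$.

Apply $X''^\top$ to an orthonormal basis of the column space of $\Phi_j$, and pad with independent samples if necessary. This gives $k$ vectors $\zeta_{j,i}$ that are conditionally i.i.d. $\mathcal N(0,\Sigma)$ and satisfy

$$
\operatorname{row}G_j\subseteq\Sigma E+\operatorname{span}_i\zeta_{j,i}. \tag{25}
$$

For population gradients, (25) holds without the last term. The vectors $\zeta_{j,i}$ from all steps are thus i.i.d. and independent of $F_0$.

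**The reachable space.** Let $\mathcal E_l$ be spanned by the projections, onto the $l$th eigenspace, of the rows of $F_0$ and of all $\zeta_{j,i}$ with $j<t$. Its dimension is at most $d=k(t+1)$. The sum $\mathcal E=\bigoplus_l\mathcal E_l$ is $\Sigma$-invariant, so (25) gives $\operatorname{row}F_j\subseteq\mathcal K_j+\mathcal E$ for $j\le t$ by induction.

Put $\theta_l=\operatorname{dist}(u_l,\mathcal E_l)^2/\|u_l\|^2$. For $w\in\mathcal K_t+\mathcal E$, there is a polynomial $\varphi$ as in (23) such that

$$
\|u-w\|_\Sigma^2\ge\sum_l\pi_l\varphi(\lambda_l)^2\theta_l\ge\Lambda_t^{-2}\Big(\sum_l\frac{\pi_l}{\theta_l}\Big)^{-1}.
$$

The second inequality is (23) with Cauchy–Schwarz.

The law of $\mathcal E_l$ is rotation invariant within its eigenspace, whose dimension we call $n_l$. Given $\dim\mathcal E_l=d_l\ge1$, the variable $\theta_l$ has law $\mathrm{Beta}((n_l-d_l)/2,\,d_l/2)$. If $d_l=0$, then $\theta_l=1$. Hence $\mathbb E\theta_l^{-1}\le(n_0-2)/(n_0-d-2)$. Since $1-\rho^2(F)=\min_{w\in\operatorname{row}F}\|u-w\|_\Sigma^2$, Jensen's inequality proves (9).

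**Alignment and risk.** Each preactivation has squared correlation at most $\rho^2$ with $S$, so $\mathcal A\le\rho^2$. If $c_j$ are the orthonormal Hermite coefficients of $\sigma^*$, then

$$
\mathbb E\operatorname{Var}(y\mid Fx)=\sum_{j\ge1}c_j^2(1-\rho^{2j})\ge(1-\rho^2)\operatorname{Var}y. \qquad\square
$$

### E.3 Proof of Corollary 5.2

Let $e_j=\widehat{\operatorname{Cov}}(g-y,x)$ at step $j$. The two gradients are $a_je_j^\top/k$ and $F_je_j/k$. Define

$$
\mathcal V_j=\operatorname{span}\{F_0^\top a_0,e_0,\dots,e_{j-1}\},\qquad \mathcal H_j=\mathbb Ra_0+F_0\mathcal V_j .
$$

Induction gives $a_j\in\mathcal H_j$ and $F_j\in\mathbb RF_0+\mathcal H_j\otimes\mathcal V_j$. Because $F_0^\top F_0\propto I$, it follows that $F_j^\top a_j\in\mathcal V_j$. The vector $e_j$ is the gradient for the linear predictor $F_j^\top a_j/k$, and $F_0^\top a_0$ is rotation invariant. The end-to-end vector is therefore a span method of width one. □

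### E.4 Proof of Theorem 5.3

**Degree.** By Wick's formula, $\operatorname{Var}g$ is a polynomial of degree at most $3D+2$ in $(a,b,F,\Sigma)$. Conditionally on $S$, the preactivation $f^\top x$ is Gaussian with mean $(f^\top v)S$ and variance $f^\top\Sigma f-(f^\top v)^2$. So $\operatorname{Cov}(y,g)$ is a polynomial of degree at most $2D+1$ in $(a,b,F,\Sigma,v)$.

Every gradient therefore has degree at most $3D+1$, and $F_t=F_t(\Sigma,v)$ is a polynomial of degree at most $d=(3D+1)^t$. If $n<4d+2$, the claim holds. Otherwise, take the instance of Section E.1 with degree $2d$. Every eigenvalue then has multiplicity at least two.

**Symmetrization.** For a Haar orthogonal matrix $O$, define

$$
N(\Sigma,v)=\mathbb E_O\big[O^\top(F_t^\top F_t)(O\Sigma O^\top,Ov)\,O\big].
$$

The polynomial $z^\top Nz$ is invariant under simultaneous rotations of $(\Sigma,v,z)$. By the first fundamental theorem for the orthogonal group (Weyl, 1939), such invariants are spanned in each degree by complete contractions. Here these are products of $\operatorname{tr}\Sigma^j$, $v^\top\Sigma^jv$, $z^\top\Sigma^jv$ and $z^\top\Sigma^jz$. At our instance, it follows that

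$$
N=q(\Sigma)+\sum_{i,j<2d}c_{ij}\,\Sigma^ivv^\top\Sigma^j \tag{26}
$$

for a polynomial $q$ and scalars $c_{ij}$.

Put $\overline N=\Sigma^{1/2}N\Sigma^{1/2}\succeq0$ and $\bar u=\Sigma^{1/2}u$, and rescale $N$ so that $\operatorname{tr}\overline N=1$. The alignment guarantee holds for every rotated instance, and it is a linear inequality in $F_t^\top F_t$. Averaging gives $\bar u^\top\overline N\bar u\ge1-\epsilon$. Consequently $z^\top\overline Nz\le\epsilon\|z\|^2$ for all $z\perp\bar u$.

Each eigenspace contains a unit vector orthogonal to $u$. Testing (26) on these vectors gives $\Sigma q(\Sigma)\preceq\epsilon I$.

**Conclusion.** Let $e$ be the unit vector along the component of $\bar u$ orthogonal to $\Sigma^{1/2}\mathcal K_{2d}$. By (24), $e^\top\bar u\ge1/\Lambda_{2d}$. The sum in (26) contributes nothing to $e^\top\overline Ne$, so $e^\top\overline Ne\le\epsilon$. Splitting $e$ along $\bar u$ and its orthogonal complement gives

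$$
\sqrt\epsilon\ge\|\overline N^{1/2}e\|\ge\frac{\sqrt{1-\epsilon}}{\Lambda_{2d}}-\sqrt\epsilon .
$$

Thus $e^{6d/\sqrt\kappa}\ge\Lambda_{2d}\ge\frac12\sqrt{(1-\epsilon)/\epsilon}$. Since $\epsilon\le1/10$, this yields $d\ge c\sqrt\kappa\log(1/\epsilon)$. □
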